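# A Quarter of the Spherical Harmonics: A Sharp Density Threshold for Studentized Compositional Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Reed and Kim (2026) place compositional data on the first orthant of the sphere $\mathbb S^d$ and compare two samples through a studentized statistic built from the spherical harmonics of every degree up to $2p$. We determine what proportion of the degrees can be discarded. For every fixed $d\ge2$, the critical density of retained degrees is $1/4$. Suppose they have lower uniform density above $1/4$, or contain a residue class modulo 4. Then, for a suitable $p$, the test attains the minimax separation rate $N^{-2s/(4s+d)}$ over bounded densities whose difference has Sobolev smoothness $s$. Suppose instead that their upper density is below $1/4$. Then the statistic misses smooth alternatives whose distance from the null decays only as a power of $\log N$. This holds for all deterministic nonnegative weights on the retained degrees, provided $p^d=o(N^2)$. Finally, the density needed for a kernel to be characteristic on the orthant is strictly smaller than $1/4$.

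## 1. Introduction

Tests based on spherical harmonics go back to Giné (1975) and, for two samples, to Wellner (1979). Li, Reed and Kim (2026) bring them to compositional data by mapping the simplex onto the first orthant of $\mathbb S^d$ and extending distributions by zero. Since no single eigenspace $\mathcal H_\ell$ has a characteristic kernel, they use all degrees $\ell\le 2p$, let $p\to\infty$, and prove a central limit theorem for the studentized statistic.

For directional data, no degree can be spared. An isotropic kernel is characteristic on $\mathbb S^d$ exactly when every positive degree occurs in it (Steinwart & Ziegel, 2021). Said et al. (2026) give the corresponding criterion for universality on compact symmetric spaces. Compositional data occupy only one orthant, however, so their harmonic components are redundant. We ask how much of the construction they require.

Existing tools give partial answers. The even degrees suffice, because the orthant contains no antipodal pair. Paley–Wiener theory on the sphere (Koornwinder, 1975; Ólafsson & Schlichtkrull, 2008) describes functions supported in a cap. Applied to the circumscribed cap, it leads to the density $\pi^{-1}\arccos\big((d+1)^{-1/2}\big)$, which exceeds $0.3$ and tends to $1/2$. Buhmann & Xu (2022) study positive definite and strictly positive definite kernels on orthants. The closest analogue of our question is on the circle, where sampling theory gives the critical density for functions supported in an arc (Duffin & Schaeffer, 1952; Landau, 1967).

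For the orthant, the critical density turns out to be its diameter $\pi/2$ divided by the length $2\pi$ of a great circle. Our results, for fixed $d\ge2$, are the following.

- **Every fourth degree is enough.** Each residue class modulo 4 carries between $1/8$ and $3/8$ of the energy of every $L^2$ function supported in the orthant (Theorem 3.1). Under a null with bounded density, it gives the original statistic up to $o_P(1)$ when $p\to\infty$ and $p^d=o(N^2)$ (Proposition 5.2).
- **The constant $1/4$ is sharp.** Any set of degrees with lower uniform density above $1/4$ gives the minimax rate for bounded densities with a Sobolev-smooth difference (Theorem 5.3). With upper density below $1/4$, the rate is at best a power of $1/\log N$, for all deterministic nonnegative weights and all $p^d=o(N^2)$ (Theorem 5.4).
- **Being characteristic takes strictly less.** Lower uniform density above $1/4-\varepsilon_d$, for some $\varepsilon_d>0$, already separates all distributions on the closed simplex (Theorem 4.1). There is therefore a range of densities in which the kernel is characteristic but the test has no polynomial rate.

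## 2. Problem Setup

Let $\Omega=\mathbb S^d_{\ge0}$ be the closed first orthant. Both the square-root map and $\ell_2$ normalization identify the simplex with $\Omega$.

**Assumption 2.1.** The dimension $d\ge2$ is fixed. The samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent and i.i.d., where $P,Q$ are probability measures on $\Omega$. With $N=m+n$, we have $m/N\to\rho\in(0,1)$.

We test $H_0:P=Q$. Densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure $\omega$ on $\mathbb S^d$, and functions on $\Omega$ are extended by zero.

Let $k_\ell$ be the reproducing kernel of $\mathcal H_\ell$, and let $d_\ell=\dim\mathcal H_\ell\asymp(1+\ell)^{d-1}$. For a finite signed measure $\mu$, put $\Pi_\ell\mu=\int k_\ell(\cdot,y)\,d\mu(y)$. For $\Lambda\subset\mathbb N_0$, put $\Pi_\Lambda=\sum_{\ell\in\Lambda}\Pi_\ell$. The Sobolev norm is given by $\|h\|_{W^s}^2=\sum_\ell(1+\ell)^{2s}\|\Pi_\ell h\|^2$. The norm $\|h\|_{W^s(\Omega)}$ is the infimum of this norm over all functions that agree with $h$ on $\Omega$, so it imposes no boundary condition.

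**Definition 2.2.** The lower and upper uniform densities of $\Lambda$ are

$$D^-(\Lambda)=\lim_{M\to\infty}\min_{j\ge0}\frac{|\Lambda\cap[j,j+M)|}{M},\qquad D^+(\Lambda)=\lim_{M\to\infty}\max_{j\ge0}\frac{|\Lambda\cap[j,j+M)|}{M}.$$

Its upper density is $\overline D(\Lambda)=\limsup_{M}|\Lambda\cap[1,M]|/M$.

The three densities coincide for periodic sets. Constants $c,C>0$ may depend on $d$, $\Lambda$ and other fixed parameters.

## 3. Energy Distances on Thinned Sets of Degrees

Restricting the kernel energy distance (KED) to the degrees in $\Lambda$ gives

$$\mathrm{KED}^\Lambda_p(P,Q)=\sum_{\ell\in\Lambda,\ \ell\le2p}\|\Pi_\ell(P-Q)\|^2 .$$

The distance $\mathrm{KED}_p$ of Li, Reed and Kim is the case $\Lambda=\mathbb N_0$. We first ask when thinning keeps a fixed share of the signal.

### 3.1. Residue Classes Modulo Four

**Theorem 3.1.** *Let $\Lambda=r+4\mathbb N_0$ with $r\in\{0,1,2,3\}$. For every real $h\in L^2(\Omega)$,*

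$$\Big|\,\|\Pi_\Lambda h\|^2-\tfrac14\|h\|^2\Big|\le 2^{-(d+3)/2}\,\Big|\cos\frac{\pi(d+1-2r)}4\Big|\,\|h\|^2 .$$

*In particular, $\frac18\|h\|^2\le\|\Pi_\Lambda h\|^2\le\frac38\|h\|^2$ for all $d\ge2$.*

**Proof.** Put $a=(d+1)/2$ and $\psi(x)=\prod_j x_j^{-1/2}$. For $x$ in the interior of $\Omega$, we have $\int_{\mathbb R_+^{d+1}}e^{-x\cdot y}\psi(y)\,dy=\pi^a\psi(x)$. The sphere has area $2\pi^a/\Gamma(a)$, so polar coordinates turn this into

$$\int_\Omega(x\cdot y)^{-a}\psi(y)\,d\omega(y)=\tfrac12\psi(x).$$

By Schur's test, as in the classical proof of Hilbert's inequality, the integral

$$J=\iint_{\Omega^2}(2x\cdot y)^{-a}h(x)h(y)\,d\omega(x)\,d\omega(y)$$

converges absolutely and satisfies $|J|\le2^{-a-1}\|h\|^2$.

The Poisson kernel identity is $\sum_\ell z^\ell k_\ell(x,y)=(1-z^2)(1-2z\,x\cdot y+z^2)^{-a}$ for $|z|<1$. Integrate it against $h(x)h(y)$ and let $z\to\mathrm i$ along the imaginary axis. Dominated convergence gives

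$$\sum_\ell \mathrm i^\ell\|\Pi_\ell h\|^2=2e^{\mathrm i\pi a/2}J .$$

Also $\sum_\ell(-1)^\ell\|\Pi_\ell h\|^2=\int h(x)h(-x)\,d\omega=0$. Averaging over the fourth roots of unity yields

$$\|\Pi_\Lambda h\|^2=\tfrac14\|h\|^2+J\cos\frac{\pi(d+1-2r)}4 .$$

This proves the first claim. The second follows because the cosine has modulus $2^{-1/2}$ when $d=2$. □

When $d$ is odd, two of the four classes carry exactly a quarter of the energy.

### 3.2. General Sets of Degrees

Let $\Omega_\eta$ be the set of points within geodesic distance $\eta$ of $\Omega$.

**Theorem 3.2.**

*(a) If $D^-(\Lambda)>1/4$, there are $\eta,c>0$ such that $\|\Pi_\Lambda h\|\ge c\|h\|$ for all $h\in L^2(\Omega_\eta)$.*

*(b) If $D^-(\Lambda)<1/4$, no such $c$ exists, even for smooth $h$ supported in the interior of $\Omega$.*

Part (a) also has a consequence for distributions without densities, such as compositions with exact zeros.

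**Corollary 3.3.** *If $D^-(\Lambda)>1/4$ and $\gamma\ge0$, there is $C$ such that, for all probability measures $P,Q$ on $\Omega$,*

$$\sup_{p\ge1}p^{-\gamma}\,\mathrm{KED}_p(P,Q)\le C\sup_{p\ge1}p^{-\gamma}\,\mathrm{KED}^\Lambda_p(P,Q).$$

The proofs are in Appendices A.3 and A.4.

## 4. Characteristic Kernels below One Quarter

Call $\Lambda$ *characteristic on $\Omega$* if the components $(\Pi_\ell P)_{\ell\in\Lambda}$ determine $P$ among probability measures on $\Omega$. Equivalently, every continuous kernel $\sum_{\ell\in\Lambda}w_\ell k_\ell$ with all $w_\ell>0$ is characteristic on $\Omega$.

**Theorem 4.1.** *For every $d\ge2$ there is $\varepsilon_d>0$ such that the following hold.*

*(a) If $D^-(\Lambda)>\frac14-\varepsilon_d$, then $\Lambda$ is characteristic on $\Omega$.*

*(b) If $D^+(\Lambda)<\frac1\pi\arcsin\frac1{\sqrt{d+1}}$, then $\Lambda$ is not characteristic on $\Omega$.*

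Part (b) is an application of Paley–Wiener theory to the inscribed cap. Its bound equals $1/4$ at $d=1$, so part (a) is a higher-dimensional effect.

The proof of (a) uses a great circle that meets $\Omega$ only at a vertex. Along that circle, the hypothesis forces exponential decay of the harmonic coefficients. A complex-analytic argument then transfers a gain to the great circles that cross $\Omega$. See Appendix A.5.

## 5. Studentizations of Thinned Statistics

### 5.1. The Statistic and Its Null Distribution

We allow any kernel

$$K=\sum_{\ell\in\Lambda,\ 1\le\ell\le2p}w_\ell k_\ell,\qquad w_\ell\ge0,\qquad S:=\sum_\ell w_\ell^2d_\ell>0. \tag{1}$$

The degree $p$ and the weights are deterministic and may depend on $N$.

Let $Z_1,\dots,Z_N$ be the pooled sample. Put $a_{ij}=K(Z_i,Z_j)$ and $r_i=\sum_{j\ne i}a_{ij}$. Let $b_{ij}$ equal $\binom m2^{-1}$ within the first sample, $\binom n2^{-1}$ within the second, and $-2/(mn)$ across samples. Define

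$$\mathcal E=\sum_{i<j}b_{ij}a_{ij},\qquad c_{m,n}=\sum_{i<j}b_{ij}^2\asymp N^{-2},$$

$$\mathcal V=\frac1{N(N-3)}\sum_{i\ne j}\Big(a_{ij}-\frac{r_i+r_j}{N-2}+\frac{\sum_l r_l}{(N-1)(N-2)}\Big)^2,\qquad T=\frac{\mathcal E}{\sqrt{c_{m,n}\mathcal V}} .$$

This is the studentization of Gao & Shao (2023). The test rejects when $\mathcal E>z_{1-\alpha}\sqrt{c_{m,n}\mathcal V}$.

Write $T^\Lambda_p$ for the statistic with unit weights. Then $T_p^{\mathbb N_0}$ is the statistic of Li, Reed and Kim, with the unbiased variance estimator of their Remark A.7. Their uncorrected estimator adds $K(x,x)^2/((N-1)(N-3))$. This is $o(S)$ when $p^d=o(N^2)$, so it affects none of our results.

**Lemma 5.1.** *Suppose that $P=Q$ has a density bounded by a fixed $B$, and that $p^d=o(N^2)$. The density may depend on $N$. Put $V=\operatorname{Var}(\mathcal E)/c_{m,n}$. Then $V\asymp S$ and $\mathcal V/V\to1$ in probability. If also $\Lambda$ is infinite and $p\to\infty$, then $T^\Lambda_p\xrightarrow{d}N(0,1)$.*

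The lemma uses standard $U$-statistic theory. It shows that thinning leaves the asymptotic level intact. For a residue class modulo 4, more is true.

**Proposition 5.2.** *Under the assumptions of Lemma 5.1, with $p\to\infty$ and $\Lambda=r+4\mathbb N_0$, we have $T_p^\Lambda-T_p^{\mathbb N_0}\to0$ in probability.*

### 5.2. Power on the Two Sides of the Threshold

**Theorem 5.3.** *Suppose that $D^-(\Lambda)>1/4$, or that $\Lambda$ contains a residue class modulo 4. Fix $s,R,B>0$ and $\alpha,\beta\in(0,1/2)$, and take $p\asymp N^{2/(4s+d)}$. The test based on $T_p^\Lambda$ has asymptotic level $\alpha$, uniformly over null densities bounded by $B$. There is $C_*$ such that, for large $N$, its power is at least $1-\beta$ whenever $P,Q$ have densities $f,g\le B$ with*

$$\|f-g\|_{W^s(\Omega)}\le R,\qquad \|f-g\|\ge C_*N^{-2s/(4s+d)} .$$

This is the classical minimax rate for smoothness $s$ in dimension $d$ (Ingster, 1987; Arias-Castro et al., 2018; Li & Yuan, 2024). Taking $\Lambda=\mathbb N_0$ gives a power guarantee for the original test.

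**Theorem 5.4.** *Suppose that $\overline D(\Lambda)<1/4$. Fix $s>d/2$ and $R>0$, and let $P$ be uniform on $\Omega$, with density $f$. There are distributions $Q_N$ with smooth densities $g_N$ on $\Omega$ such that, for large $N$,*

$$\|g_N-f\|_{W^s}\le R,\qquad \|g_N-f\|\ge c(\log N)^{-s},\qquad \|g_N-f\|_\infty\to0,$$

*and the following holds. For every sequence of kernels (1) with $p^d=o(N^2)$, the statistic $T$ under $(P,P)$ and the statistic $T'$ under $(P,Q_N)$ can be coupled so that*

$$T'-T\to0\quad\text{in probability.}$$

*In particular, for unit weights, infinite $\Lambda$ and $p\to\infty$, the power against $(P,Q_N)$ tends to $\alpha$.*

*Remark 5.5.* Sobolev balls are nested, so Theorem 5.4 excludes polynomial rates for every $s>0$. Its range of degrees contains the range $p^d=o(N)$ of Li, Reed and Kim. For an arithmetic progression of step $q$, the test is thus rate-optimal when $q\le4$ and has no polynomial rate when $q\ge5$.

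The results of this section are proved in Appendix A.6.

## 6. Discussion

For compositional data, three quarters of the harmonic degrees can be removed without changing the null limit or the separation rate. Removing a larger proportion makes the rate at best polylogarithmic, and deterministic nonnegative weights cannot repair this when $p^d=o(N^2)$.

The threshold concerns kernels made of whole eigenspaces, that is, rotation-invariant kernels. It does not constrain the reflection-invariant kernels of Li, Yoon and Ahn (2023), which use only part of each eigenspace.

Some questions remain open. We do not classify all sets of density exactly $1/4$. Theorem 4.1 places the threshold for being characteristic strictly below $1/4$, but does not give its value or decide whether it tends to zero with $d$.

# A. Appendix

## A.1. Spherical Harmonics along Great Circles

We use a form of the spherical Fourier transform of Sherman (1975). Put $\lambda=(d-1)/2$ and

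$$\mathcal F=\{a+\mathrm ib:\ a,b\in\mathbb R^{d+1}\text{ orthonormal}\}.$$

For $d\ge2$, the group $SO(d+1)$ acts transitively on $\mathcal F$. Hence $\mathcal F$ is a connected real-analytic manifold with an invariant probability measure.

Dot products are bilinear. For $\zeta\in\mathcal F$ and $x\in\mathbb S^d$, we have $|\zeta\cdot x|\le1$, with equality exactly on the great circle through $a$ and $b$. The function $(\zeta\cdot x)^\ell$ is a complex spherical harmonic of degree $\ell$. Since $|\zeta\cdot x|^2$ has the $\mathrm{Beta}(1,\lambda)$ law under $\omega$,

$$\beta_\ell:=\|(\zeta\cdot x)^\ell\|^2\asymp(1+\ell)^{-\lambda},$$

and $\beta_\ell$ decreases with $\ell$.

Set $\widehat\mu_\ell(\zeta)=\int(\zeta\cdot x)^\ell d\mu(x)$. The complexification of $\mathcal H_\ell$ is irreducible, so Schur orthogonality gives

$$\|\Pi_\ell\mu\|=(d_\ell/\beta_\ell)^{1/2}\,\|\widehat\mu_\ell\|_{L^2(\mathcal F)} . \tag{2}$$

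We will use two further facts.

**(U)** If all $\widehat\mu_\ell$ vanish on a nonempty open subset of $\mathcal F$, then $\mu=0$. This follows from real analyticity, (2), and the density of polynomials in $C(\mathbb S^d)$.

**(PW)** Let $\Phi$ be even, entire of exponential type at most $r$, and rapidly decreasing on $\mathbb R$. Then $\sum_\ell\Phi(\ell+\lambda)k_\ell(x,y)=0$ whenever $\operatorname{dist}(x,y)>r$. This half of the spherical Paley–Wiener theorem follows from finite propagation speed for $\cos\big(t\sqrt{-\Delta+\lambda^2}\big)$.

A particular element of $\mathcal F$ will recur:

$$\zeta^\circ=e_1+\mathrm i\,d^{-1/2}(e_2+\dots+e_{d+1}).$$

The convex hull of $\zeta^\circ\cdot\Omega$ is a compact subset of the closed first quadrant. It meets the real axis only at $1$, and in particular avoids $0$. The points $x$ with $\zeta^\circ\cdot x=e^{\mathrm i\theta}$, $0<\theta<\pi/2$, are interior to $\Omega$.

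## A.2. Three Lemmas in One Complex Variable

These lemmas are variants of classical results (Levinson, 1940; Boas, 1954). The Gaussian factor in Lemma A.3 is a known device in sampling series (Schmeisser & Stenger, 2007). We prove the forms that we need.

**Lemma A.1.** *Let $E\subset\mathbb R$ be 1-separated, with $|E\cap[a,b)|=\delta(b-a)+O(1)$ uniformly in $a<b$. There is a real entire function $F$ whose zeros are exactly the points of $E$, all simple, such that $u(z)=\log|F(z)|-\pi\delta|\operatorname{Im}z|$ satisfies*

$$|u(z)-u(z')|\le C_0\log(2+|z-z'|)$$

*for all $z,z'$ at distance at least $1/2$ from $E$. If $E=-E$ and $0\notin E$, then $F$ is even.*

**Proof.** Take $F(z)=\lim_{R\to\infty}\prod_{t\in E,|t|\le R}(1-z/t)$, using the factor $z$ for $t=0$. Write the counting function of $E$ as $\delta t+e(t)$, with $e$ bounded. Integration by parts shows that the product converges and that, for $\operatorname{Im}z>0$,

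$$\frac{F'(z)}{F(z)}+\mathrm i\pi\delta=-\int_{\mathbb R}\frac{e(t)\,dt}{(z-t)^2}.$$

Thus $|\nabla u|\le C/\operatorname{Im}z$. If both points have imaginary part at least 1, move each upward by $|z-z'|$ and join the resulting points. Integrating along this path proves the claim for such points.

If $z=x+\mathrm iy$ with $|y|\le1$ and $\operatorname{dist}(z,E)\ge1/2$, then

$$0\le\log|F(x+\mathrm i)|-\log|F(z)|\le\tfrac12\sum_{t\in E}|z-t|^{-2}\le C.$$

Together with $u(\bar z)=u(z)$, this covers the remaining cases. □

Suppose that $D^-(\Lambda)>\delta_0>0$. For a large $M$ and some $\delta>\delta_0$, we can select exactly $\delta M$ points of $\Lambda$ in every block $[jM,(j+1)M)$ with $j\ge0$. Select $\delta M$ arbitrary integers in each block with $j<0$. The resulting set $E$ satisfies Lemma A.1, and $E\cap\mathbb N_0\subset\Lambda$. The next two proofs use this $E$ and its function $F$.

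**Lemma A.2.** *Let $\nu$ be a complex measure with compact support in $\mathbb C\setminus\{0\}$, contained in a sector with vertex $0$ and half-angle $\tau\in(0,\pi D^-(\Lambda))$. If $\int\sigma^\ell d\nu(\sigma)=0$ for all $\ell\in\Lambda$, then the same holds for all $\ell\ge0$.*

**Proof.** After rotating and scaling, the support lies in $\{|\sigma|\le1,\ |\arg\sigma|\le\tau\}$. Choose $E$ with $\pi\delta>\tau$. The entire function $G(z)=\int\sigma^zd\nu$ satisfies $|G(z)|\le Ce^{\tau|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge0$.

On $\operatorname{Re}z\ge1/2$, the quotient $G/F$ is holomorphic and

$$|G(z)/F(z)|\le C|z|^{C_0}e^{-(\pi\delta-\tau)|\operatorname{Im}z|}.$$

This follows from Lemma A.1 away from the integers, and from the maximum principle on the discs of radius $1/2$ around them. Hence $G/(z^{C_0}F)$ is bounded in a half-plane, and its logarithmic integral on the boundary is $-\infty$. It therefore vanishes identically. □

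**Lemma A.3.** *Let $\tau,\gamma>0$ with $\tau+\gamma<\pi D^-(\Lambda)$. For each $j\ge1$ there are coefficients $c_{j\ell}$, indexed by $\ell\in\Lambda$ with $|\ell-j|\le j/2$, such that*

$$|c_{j\ell}|\le\frac{C}{(1+|j-\ell|)^2},\qquad \Big|\sigma^j-\sum_\ell c_{j\ell}\sigma^\ell\Big|\le Ce^{-\gamma j/4}$$

*whenever $0<|\sigma|\le1$ and $|\arg\sigma|\le\tau$. The constant $C$ does not depend on $j$.*

**Proof.** The case $j\in\Lambda$ is trivial, so let $j\notin\Lambda$. Choose $E$ with $\pi\delta>\tau+\gamma$, an integer $A\ge C_0+1$, and $\epsilon=(\pi\delta-\tau-\gamma)/A$. Consider

$$\Psi(z)=\frac{F(j)}{F(z)}\,\frac{\sigma^z}{z-j}\Big(\frac{\sin\epsilon(z-j)}{\epsilon(z-j)}\Big)^{A}e^{-\gamma(z-j)^2/j}.$$

Write $z-j=x+\mathrm iy$, and take the rectangle $|x|\le\lfloor j/2\rfloor+\frac12$, $|y|\le j/2$. It lies in $\operatorname{Re}z>0$. At its points of distance at least $1/2$ from $\mathbb Z$, Lemma A.1 gives

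$$|\Psi(z)|\le\frac{C\,e^{-\gamma|y|+\gamma(y^2-x^2)/j}}{(1+|z-j|)^2}\le\frac{C\,e^{-\gamma|y|/2-\gamma x^2/j}}{(1+|z-j|)^2}. \tag{3}$$

The integral over the boundary is therefore $O(e^{-\gamma j/4})$. The residue at $j$ is $\sigma^j$. The residue at $\ell\in E$ has the form $-c_{j\ell}\sigma^\ell$, and we put $c_{j\ell}=0$ for $\ell\in\Lambda\setminus E$. To bound $c_{j\ell}$, take $\sigma=1$ and apply (3) on the circle of radius $1/2$ around $\ell$. □

For $|\sigma|\le1-\eta$, with arbitrary argument, the coefficient bound alone gives

$$\Big|\sigma^j-\sum_\ell c_{j\ell}\sigma^\ell\Big|\le C(1-\eta)^{j/2}. \tag{4}$$

## A.3. Proofs of Theorem 3.2(a) and Corollary 3.3

Fix $\tau\in(\pi/4,\pi/3)$ and $\gamma>0$ with $\tau+\gamma<\pi D^-(\Lambda)$.

**Step 1: geometry.** Let $\zeta\in\mathcal F$, and let $x,y\in\Omega_\eta$ satisfy $|\zeta\cdot x|,|\zeta\cdot y|>1-\eta$. Their components orthogonal to the real plane of $\zeta$ have squared length below $2\eta$. Also $x\cdot y\ge-2\eta$. Hence

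$$\operatorname{Re}\big[(\zeta\cdot x)\overline{(\zeta\cdot y)}\big]\ge-4\eta .$$

For a small $\eta$ independent of $\zeta$, the two arguments differ by at most $2\tau$. A subset of the circle with diameter at most $2\tau<2\pi/3$ lies in an arc of length $2\tau$. So for each $\zeta$ there is $\theta$ such that every $x\in\Omega_\eta$ satisfies

$$|\zeta\cdot x|\le1-\eta\quad\text{or}\quad|\arg(e^{-\mathrm i\theta}\zeta\cdot x)|\le\tau .$$

**Step 2: each degree is controlled by nearby retained degrees.** Let $\mu=h\,d\omega$ with $h\in L^2(\Omega_\eta)$. Apply Lemma A.3 and (4) to $\sigma=e^{-\mathrm i\theta}\zeta\cdot x$, and integrate:

$$|\widehat\mu_j(\zeta)|\le\sum_\ell|c_{j\ell}|\,|\widehat\mu_\ell(\zeta)|+Ce^{-cj}\|h\| .$$

Take norms in $L^2(\mathcal F)$. The factors in (2) grow polynomially and are comparable for $|\ell-j|\le j/2$. After decreasing $c$, we obtain

$$\|\Pi_jh\|\le C\sum_{\ell\in\Lambda}\frac{\|\Pi_\ell h\|}{(1+|j-\ell|)^2}+Ce^{-cj}\|h\| .$$

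Square, sum over $j>j_0$, and use Young's convolution inequality. For large $j_0$ the last term can be absorbed, which leaves

$$\|h\|^2\le C\|\Pi_\Lambda h\|^2+2\sum_{j\le j_0}\|\Pi_jh\|^2 . \tag{5}$$

**Step 3: removing the low degrees.** Decrease $\eta$ so that, for all $\zeta$ near $\zeta^\circ$, the set $\zeta\cdot\Omega_\eta$ lies in $\{\sigma\ne0:|\arg\sigma-\pi/4|\le\tau\}$. If $\Pi_\Lambda h=0$, apply Lemma A.2 to the image of $\mu$ under $x\mapsto\zeta\cdot x$. Then (U) gives $h=0$.

Suppose the theorem fails. There are then unit vectors $h_i\in L^2(\Omega_\eta)$ with $\Pi_\Lambda h_i\to0$. Every weak limit point is annihilated by $\Pi_\Lambda$, so $h_i\to0$ weakly. The finite-rank term in (5) then tends to zero, which is a contradiction. □

**Proof of Corollary 3.3.** Choose a real $\Phi$ as in (PW), of type at most $\eta$, with $\Phi\ge1/2$ on $[0,2+\lambda]$. The smooth function

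$$h=\sum_\ell\Phi\big((\ell+\lambda)/p\big)\,\Pi_\ell(P-Q)$$

is supported in $\Omega_\eta$. Theorem 3.2(a) and the rapid decay of $\Phi$ give

$$\mathrm{KED}_p\le4\|h\|^2\le C\|\Pi_\Lambda h\|^2\le C\sum_{j\ge0}2^{-j(\gamma+1)}\,\mathrm{KED}^\Lambda_{2^jp}.$$

Divide by $p^\gamma$ and take suprema. □

## A.4. Concentrated Harmonics and the Proof of Theorem 3.2(b)

We combine dimension counting, as in Landau (1967), with exponentially concentrated polynomials, as in Slepian (1978). The polynomials are placed along a longest chord of $\Omega$.

**Lemma A.4.** *Fix $0<\delta<1/4$. There are $c>0$ and a smooth function $0\le\chi\le1$, supported in the interior of $\Omega$, such that the following holds for all large $M$ and all $j\ge0$. If $|\Lambda\cap[j,j+M)|\le\delta M$, there is a real function*

$$u\in\bigoplus_{\ell\in[j,j+M)\setminus\Lambda}\mathcal H_\ell\qquad\text{with}\qquad\|u\|=1,\quad\|(1-\chi)u\|\le e^{-cM}.$$

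**Proof.** Choose $\delta'<1/4$ and $\epsilon\in(0,1)$ with $(1-\epsilon)\delta'>\delta$. Put

$$\sigma(x)=e^{-\mathrm i\pi/4}\zeta^\circ\cdot x,\qquad I=\{e^{\mathrm i\theta}:|\theta|\le\pi\delta'\}.$$

The set $\sigma^{-1}(I)$ is a compact arc in the interior of $\Omega$. Choose $\chi$ equal to 1 near it. By compactness, there is $\kappa>0$ such that

$$\Big|\frac{1+\bar v\sigma(x)}2\Big|\le e^{-\kappa}\qquad\text{for }v\in I,\ x\in\operatorname{supp}(1-\chi).$$

Let $J=\lfloor(1-\epsilon)M\rfloor$, and define

$$q_0(z)=\frac{1+z+\dots+z^{J-1}}J\Big(\frac{1+z}2\Big)^{M-J},\qquad q(z)=\sum_{v\in I,\ v^J=1}a_v\,q_0(\bar vz).$$

Then $\deg q<M$ and $q(v)=a_v$. There are at least $\delta'J-1>\delta M$ free coefficients. We can therefore choose them so that $z^jq(z)$ has no exponent in $\Lambda$ and $\max_v|a_v|=1$.

Put $U=\sigma^jq(\sigma)$. Distinct powers of $\sigma$ are orthogonal, and the coefficients of $q$ have absolute sum at least 1. Hence

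$$\|U\|^2\ge\beta_{j+M}/M,\qquad\|(1-\chi)U\|^2\le M^2e^{-2\kappa\epsilon M}\beta_j .$$

We have $\beta_j/\beta_{j+M}\le CM^\lambda$ uniformly in $j$. Take whichever of $\operatorname{Re}U$ and $\operatorname{Im}U$ has the larger norm, and normalize it. □

If $D^-(\Lambda)<\delta<1/4$, a suitable window exists for every large $M$. The function $h=\chi u$ then satisfies $\|h\|\to1$ and

$$\|\Pi_\Lambda h\|=\|\Pi_\Lambda((1-\chi)u)\|\le e^{-cM}.$$

This proves Theorem 3.2(b). □

## A.5. Proof of Theorem 4.1

### A.5.1. Uniqueness below One Quarter

We use two classical facts.

*Propagation of smallness.* Let $\mathcal W$ be a connected complex manifold, $O\subset\mathcal W$ a nonempty open set, and $O'\subset\mathcal W$ a compact set. There is $\vartheta>0$ such that $\sup_{O'}|\Psi|\le(\sup_O|\Psi|)^\vartheta$ for every holomorphic $\Psi$ on $\mathcal W$ with $|\Psi|\le1$. This is the three-circles theorem applied along a chain of coordinate balls.

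*Pólya's theorem* (Boas, 1954, Chapter 5). Let $\phi(t)=\sum_\ell a_\ell t^\ell/\ell!$ be nonzero and of exponential type. There is a smallest compact convex set $\mathcal C$ outside which $\sum_\ell a_\ell\sigma^{-\ell-1}$ continues holomorphically, and

$$\max_{\sigma\in\mathcal C}\operatorname{Re}\sigma=\limsup_{t\to+\infty}t^{-1}\log|\phi(t)|.$$

Step 2 below is in the spirit of Kashiwara's watermelon theorem, as used by Dos Santos Ferreira et al. (2009).

Assume $D^-(\Lambda)>1/5$. Let $\mu$ be a signed measure on $\Omega$, of total variation at most 1, with $\Pi_\ell\mu=0$ for $\ell\in\Lambda$. In this proof, the neighborhoods and the numbers $\eta,\kappa,\kappa',\tau_0$ depend **only on $d$**. Constants $C$ may depend on $\Lambda$.

**Step 1: a circle that touches only a vertex.** Let $\zeta^*=e_1+\mathrm i(e_2-e_3)/\sqrt2$. The only $x\in\Omega$ with $|\zeta^*\cdot x|=1$ is $e_1$, where the value is 1. By compactness, there is $\eta>0$ such that, for all $\zeta\in\mathcal F$ near $\zeta^*$ and all $x\in\Omega$,

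$$|\zeta\cdot x|\le1-\eta\quad\text{or}\quad|\arg(\zeta\cdot x)|\le\pi/10 .$$

Apply Lemma A.3 with $\tau=\gamma=\pi/10$, together with (4). For some $\kappa\in(0,1)$, this gives

$$|\widehat\mu_j(\zeta)|\le C(1-\kappa)^j\qquad\text{for all }j\ge0\text{ and all }\zeta\text{ near }\zeta^*. \tag{6}$$

**Step 2: transferring the decay.** Let

$$\mathcal W=\{\xi\in\mathbb C^{d+1}:\ \xi\cdot\xi=0,\ \operatorname{Re}\xi_1>0,\ \operatorname{Re}\xi_j<0\text{ for }j\ge2\}.$$

This is a complex manifold. The map $\xi\mapsto\operatorname{Re}\xi$ makes it a bundle over a convex cone with fiber $\mathbb S^{d-1}$. It is therefore connected, since $d\ge2$, and $\zeta^*$ lies in its closure.

For $t\ge0$, define

$$\Psi_t(\xi)=e^{-t\xi_1}\int e^{t\xi\cdot x}d\mu(x).$$

For $\xi\in\mathcal W$ and $x\in\Omega$, we have $\operatorname{Re}(\xi\cdot x)\le\operatorname{Re}\xi_1$. Thus $|\Psi_t|\le1$ on $\mathcal W$.

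A point $\xi\in\mathcal W$ near $\zeta^*$ has the form $\varrho\zeta$, with $\varrho>0$ near 1 and $\zeta\in\mathcal F$ near $\zeta^*$. Expanding the exponential and using (6), we get

$$|\Psi_t(\xi)|\le C\exp\{t((1-\kappa)\varrho-\operatorname{Re}\xi_1)\}\le Ce^{-\kappa t/2}$$

on a nonempty open subset of $\mathcal W$.

The point $\xi^\circ=e^{\mathrm i\pi/4}\zeta^\circ$ belongs to $\mathcal W\cap\mathcal F$. By propagation of smallness, there is $\kappa'>0$ such that

$$\Big|\int e^{t\zeta\cdot x}d\mu(x)\Big|\le Ce^{t(\operatorname{Re}\zeta_1-\kappa')}\qquad\text{for }t\ge0\text{ and }\zeta\in\mathcal F\text{ near }\xi^\circ. \tag{7}$$

**Step 3: a narrower sector.** For such $\zeta$, the function

$$G_\zeta(\sigma)=\int\frac{d\mu(x)}{\sigma-\zeta\cdot x}$$

is holomorphic outside $\operatorname{conv}(\zeta\cdot\Omega)$ and equals $\sum_\ell\widehat\mu_\ell(\zeta)\sigma^{-\ell-1}$ near infinity. By (7) and Pólya's theorem, it continues holomorphically to the complement of

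$$\mathcal C_\zeta=\operatorname{conv}(\zeta\cdot\Omega)\cap\{\operatorname{Re}\sigma\le\operatorname{Re}\zeta_1-\kappa'\}.$$

If all the coefficients vanish, this continuation is trivial.

The set $\operatorname{conv}(\xi^\circ\cdot\Omega)$ lies in $\{\sigma\neq0:\pi/4\le\arg\sigma\le3\pi/4\}$. Its only point of argument $\pi/4$ is $e^{\mathrm i\pi/4}=\xi^\circ_1$, and the half-plane condition removes this point. The compact set $\mathcal C_{\xi^\circ}$ therefore lies in an open sector $\Sigma$ of half-angle $\tau_0<\pi/4$. By compactness, $\mathcal C_\zeta\subset\Sigma$ for all $\zeta$ near $\xi^\circ$.

Integrating along a contour in $\Sigma$ around $\mathcal C_\zeta$ gives

$$\widehat\mu_\ell(\zeta)=\frac1{2\pi\mathrm i}\oint\sigma^\ell G_\zeta(\sigma)\,d\sigma .$$

These numbers are thus the moments of a measure with compact support in $\Sigma$. If $D^-(\Lambda)>\tau_0/\pi$, Lemma A.2 shows that they all vanish, and (U) gives $\mu=0$. Applying this to $\mu=(P-Q)/2$ proves (a), with

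$$\varepsilon_d=\tfrac14-\max\{\tfrac15,\tau_0/\pi\}>0. \qquad\square$$

### A.5.2. Non-Uniqueness in the Inscribed Cap

The cap of radius $r=\arcsin\big((d+1)^{-1/2}\big)$ around $o=(1,\dots,1)/\sqrt{d+1}$ lies in $\Omega$. Suppose that $D^+(\Lambda)<r/\pi$. For a large $M$ and some $\delta<r/\pi$, we can enlarge $\Lambda\cup\{0\}$ to a set $\Lambda'\subset\mathbb N_0$ with exactly $\delta M$ points in each block $[jM,(j+1)M)$.

Apply Lemma A.1 to $E=\pm(\Lambda'+\lambda)$. The function $F$ is even, has type at most $\pi\delta$, and grows at most polynomially on $\mathbb R$. Fix $\ell_0\in\mathbb N_0\setminus\Lambda'$. Choose a real $\Phi$ as in (PW), of type at most $r-\pi\delta$, with $\Phi(\ell_0+\lambda)\ne0$. Then

$$h=\sum_\ell(F\Phi)(\ell+\lambda)\,k_\ell(\cdot,o)$$

is smooth, real, nonzero, and supported in $\Omega$. It satisfies $\int h\,d\omega=0$ and $\Pi_\Lambda h=0$. Adding a small multiple of $h$ to the uniform density on $\Omega$ proves (b). □

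## A.6. Proofs for Section 5

### A.6.1. Moment Bounds and the Proof of Lemma 5.1

The centering in $\mathcal V$ is the orthogonal projection of the array $(a_{ij})_{i\ne j}$ onto the symmetric arrays with zero row sums. Consequently, $\sqrt{\mathcal V}$ is a seminorm of the array, and

$$0\le\sum_{i\ne j}a_{ij}^2-N(N-3)\mathcal V\le\frac2{N-2}\sum_ir_i^2 . \tag{8}$$

Neither $\mathcal E$ nor $\mathcal V$ changes when a function $\phi(x)+\phi(y)$ is added to $K(x,y)$.

Let the densities satisfy $f,g\le B$, and put $h=f-g$ and $Kh=\sum_\ell w_\ell\Pi_\ell h$. We have $\int K(x,y)^2d\omega(y)=S$ for every $x$. The linear part of the Hoeffding decomposition of $\mathcal E$ is the centered version of

$$\frac2m\sum_iKh(X_i)-\frac2n\sum_jKh(Y_j).$$

The quadratic part has variance at most $\sum_{i<j}b_{ij}^2\,\mathbb Ea_{ij}^2$. Therefore

$$\mathbb E\mathcal E=\sum_\ell w_\ell\|\Pi_\ell h\|^2,\qquad\operatorname{Var}\mathcal E\le C\Big(\frac{\|Kh\|^2}N+\frac S{N^2}\Big),\qquad\mathbb E\mathcal V\le CS . \tag{9}$$

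Now assume $P=Q$, and let a tilde denote double centering with respect to $P$. Then $V=\mathbb E\tilde K(Z_1,Z_2)^2\le BS$.

*Lower bound on $V$.* The kernels $\tilde k_\ell$ are positive semidefinite, so the cross terms in $\mathbb E\tilde K^2$ are nonnegative. On $L^2(P)$, the kernel $\tilde k_\ell$ has rank at most $d_\ell$ and trace

$$t_\ell=d_\ell-\|\Pi_\ell f\|^2=\mathbb E[d_\ell-k_\ell(Z_1,Z_2)].$$

For large $\ell$, we have $t_\ell\ge d_\ell-B\ge d_\ell/2$. For each remaining $\ell\ge1$, the last integrand is positive almost everywhere and the joint density is at most $B^2$. So $t_\ell$ is bounded below uniformly in $f$. It follows that

$$V\ge\sum_\ell w_\ell^2t_\ell^2/d_\ell\ge cS.$$

*Consistency.* By Cauchy–Schwarz, $\|K\|_\infty^2=(\sum_\ell w_\ell d_\ell)^2\le Cp^dS$. Also $\sup_x\mathbb E\tilde K(x,Z_1)^2\le CS$. Writing $\tilde K_{ij}=\tilde K(Z_i,Z_j)$, we obtain

$$\mathbb E\tilde K_{12}^4\le Cp^dS^2,\qquad\mathbb E\tilde K_{12}^2\tilde K_{13}^2\le CS^2 . \tag{10}$$

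The variance of $\sum_{i\ne j}\tilde K_{ij}^2$ is thus at most $C(N^2p^d+N^3)S^2=o(N^4V^2)$. For the array $\tilde K_{ij}$, the right side of (8) has expectation $O(NV)$. Hence $\mathcal V/V\to1$ in probability.

*Normality.* We use Proposition 3.2 of de Jong (1987). Let $W=\sum_{i<j}W_{ij}$ be a sum of degenerate functions of pairs of independent variables. Then $W/\sqrt{\operatorname{Var}W}$ is asymptotically standard normal if the three sums

$$\sum\mathbb EW_{ij}^4,\qquad\sum\mathbb EW_{ij}^2W_{ik}^2,\qquad\sum|\mathbb EW_{ij}W_{jk}W_{kl}W_{li}|,$$

taken over distinct indices, are $o((\operatorname{Var}W)^2)$.

Take $W_{ij}=b_{ij}\tilde K_{ij}$. With unit weights, $\tilde K$ has operator norm at most $B$ on $L^2(P)$, so $0\le\mathbb E\tilde K_{12}\tilde K_{23}\tilde K_{34}\tilde K_{41}\le B^2V$. Together with (10), this bounds the three ratios by $Cp^d/N^2$, $C/N$ and $C/S$. All three tend to zero. □

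The seminorm property and Lemma 5.1 give a comparison principle.

**(C)** Let $(a_{ij})$ be a null array as in Lemma 5.1. Let $(a'_{ij})$ be another symmetric array, with statistics $\mathcal E',\mathcal V',T'$. Suppose that

$$\max_{i\ne j}\mathbb E(a'_{ij}-a_{ij})^2=o(S),\qquad\mathbb E(\mathcal E'-\mathcal E)^2=o(S/N^2).$$

Then $T'-T\to0$ in probability.

Indeed, (8) gives $\sqrt{\mathcal V'}-\sqrt{\mathcal V}=o_P(\sqrt S)$. Moreover, $\mathcal V/S$ is bounded away from zero in probability, and $\mathcal E=O_P(\sqrt S/N)$.

### A.6.2. Proof of Proposition 5.2

Put $L=2p$ and $G_j=\sum_{\ell\le L}\mathrm i^{j\ell}k_\ell$. Up to an additive constant, four times the thinned kernel minus the full kernel equals $\sum_{j=1}^3\mathrm i^{-jr}G_j$. Under the null, the numerator associated with any kernel $G$ has second moment at most $c_{m,n}\mathbb EG(Z_1,Z_2)^2$. The full kernel has $S\asymp L^d$, and rescaling a kernel does not change $T$. By (C), it suffices to prove that

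$$\iint_{\Omega^2}|G_j|^2\,d\omega\,d\omega=o(L^d),\qquad j=1,2,3.$$

Write $t=x\cdot y$. The Gegenbauer recurrence is

$$t\,k_\ell=\frac{\ell+1}{2(\ell+1+\lambda)}k_{\ell+1}+\frac{\ell+2\lambda-1}{2(\ell-1+\lambda)}k_{\ell-1}\qquad(\ell\ge1).$$

Both coefficients are $\frac12+O(1/\ell)$. The coefficient of $k_\ell$ in $(t-\cos\frac{j\pi}2)G_j$ is therefore $O(1/(1+\ell))$ for $\ell<L$, and $O(1)$ for $\ell=L,L+1$. The squared norm of this function on $\mathbb S^d\times\mathbb S^d$ is $O(L^{d-1})$. Since $\cos\frac{j\pi}2\le0$, the region $t\ge\epsilon$ contributes $O(\epsilon^{-2}L^{d-1})$.

On $\Omega^2$ we have $t\ge\min_ix_i$. The condition $t<\epsilon$ thus confines $x$ to a set of measure $O(\epsilon)$. Since $\int|G_j(x,y)|^2d\omega(y)\le CL^d$, this region contributes $O(\epsilon L^d)$. Take $\epsilon=L^{-1/3}$. □

### A.6.3. Proof of Theorem 5.3

The chosen degree satisfies $p^d=o(N^2)$, so the statement about the level follows from Lemma 5.1.

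The zero extension of $h=f-g$ may jump at the boundary of $\Omega$. We handle this with two standard facts.

- The Lipschitz domain $\Omega$ has an extension operator $h\mapsto\tilde h$ that is bounded both on $L^2$ and on $W^s$ (Stein, 1970, Chapter VI, with interpolation).
- For $0<t<1/2$, multiplication by the indicator of a hemisphere is bounded on $W^t$ (Strichartz, 1967). The same then holds for $\mathbf 1_\Omega$, which is a product of such indicators.

Fix $0<t<\min(s,1/2)$. By Hölder's inequality,

$$\|h\|_{W^t}\le C\|\tilde h\|_{W^t}\le C\|\tilde h\|^{1-t/s}\|\tilde h\|_{W^s}^{t/s}\le C\|h\|^{1-t/s}R^{t/s}.$$

Consequently,

$$\Big\|\sum_{\ell>2p}\Pi_\ell h\Big\|\le C\Big(\frac{Rp^{-s}}{\|h\|}\Big)^{t/s}\|h\|\le C\,C_*^{-t/s}\|h\| .$$

Theorem 3.1 or Theorem 3.2(a) gives $\|\Pi_\Lambda h\|\ge c\|h\|$, and $\Pi_0h=0$. For large $C_*$ we conclude that

$$\Delta:=\mathrm{KED}^\Lambda_p(P,Q)\ge c\|h\|^2\ge c\,C_*^2\,p^{d/2}/N .$$

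With unit weights, $\mathbb E\mathcal E=\|Kh\|^2=\Delta$ and $S\le Cp^d$. By (9) and the Chebyshev and Markov inequalities, the probability of not rejecting is at most

$$\mathbb P\Big(\mathcal E\le\frac\Delta2\Big)+\mathbb P\Big(z_{1-\alpha}\sqrt{c_{m,n}\mathcal V}\ge\frac\Delta2\Big)\le C\Big(\frac1{N\Delta}+\frac{p^d}{N^2\Delta^2}\Big).$$

This is at most $\beta$ when $C_*$ is large. □

### A.6.4. Proof of Theorem 5.4

**The alternatives.** Choose $\overline D(\Lambda)<\delta<1/4$. Apply Lemma A.4 to the window $[1,M]$, where $M=\lceil c^{-1}\log N\rceil$ and $c$ is the constant of that lemma. Put

$$v=\chi u-\chi\,\frac{\int\chi u\,d\omega}{\int\chi\,d\omega}.$$

Then $v$ is smooth, has mean zero, and is supported in the interior of $\Omega$. Since $u$ has mean zero, $\|v-u\|\le Ce^{-cM}\le C/N$. Since $u$ has degree at most $M$ and $\Pi_\Lambda u=0$,

$$\|v\|\to1,\qquad\|v\|_{W^s}\le CM^s,\qquad\|v\|_\infty\le CM^{d/2},\qquad\|\Pi_\Lambda v\|\le C/N .$$

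Set $h=c_1M^{-s}v$ with a small $c_1>0$, and $g_N=f+h$. Because $s>d/2$, we have $\|h\|_\infty\to0$. So $g_N$ is a density for large $N$, and it has the stated properties. It does not depend on the kernel.

For any kernel (1), we have $\max_\ell w_\ell\le\sqrt S$. Hence

$$\sum_\ell w_\ell\|\Pi_\ell h\|^2\le C\sqrt S/N^2,\qquad\|Kh\|^2\le CS/N^2 . \tag{11}$$

**The coupling.** Recall that $f=2^{d+1}$ on $\Omega$, and put $\eta=2^{-d-1}\|h\|_\infty\to0$. Then $f+h/\eta$ is a density bounded by $2f$.

Start with two samples from $P$. Independently for each $j$, replace $Y_j$ with probability $\eta$ by a fresh draw from $f+h/\eta$. The new second sample has law $Q_N$. Mark the modified quantities with primes.

An entry $a_{ij}$ changes with probability at most $2\eta$. Conditional on the replacement indicators, $Z_i'$ and $Z_j'$ are independent with bounded densities, as are $Z_i$ and $Z_j$. Therefore

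$$\mathbb E(a'_{ij}-a_{ij})^2\le C\eta S .$$

Take the Hoeffding decomposition of $\mathcal E'-\mathcal E$ with respect to the independent pairs $(Z_i,Z_i')$. The constant and linear parts of $\mathcal E$ vanish. Those of $\mathcal E'$ are described in A.6.1 and are bounded through (11). The quadratic part of the difference has variance at most $\sum_{i<j}b_{ij}^2\,\mathbb E(a'_{ij}-a_{ij})^2$. Thus

$$\mathbb E(\mathcal E'-\mathcal E)^2\le C\Big(\frac S{N^4}+\frac S{N^3}+\frac{\eta S}{N^2}\Big)=o(S/N^2).$$

By (C), $T'-T\to0$ in probability. The last assertion of the theorem follows from the normal limit in Lemma 5.1. □
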